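# Online closed testing must pay for coherence: exact worst-case prices for independent p-values

Claude

*Autonomous unpublished manuscript*

## Abstract

An online true discovery procedure bounds the number of false discoveries in every set of hypotheses while the hypotheses are still arriving. Fischer and Ramdas showed that admissible coherent procedures of this kind are online closed tests. We determine how close online procedures can come to offline closed testing in the worst case. We assume independent p-values, and offline intersection tests that each use only their own p-values.

Suppose the offline analysis reports fewer than $k$ false discoveries in a subset of the first $N$ hypotheses, where $k\le N^{1-c}$ for a fixed $c>0$. The best bound that can always be reported online is $(1+o(1))L/\theta_k$, with an explicit $\theta_k\asymp 1/k$. For tests that do not depend on the total number of hypotheses, $L=\log\log N$ under symmetry and $L=\log(N/k)$ without it. For tests that may depend on this number, $L=\log N$, and requiring coherence raises this to $\log(N^2/k)$. We also construct an online procedure for which any coherent substitute must pay $L=\log(N/k)$. The upper bounds use e-values obtained by randomly partitioning an intersection hypothesis.

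## 1 Introduction

In online multiple testing, hypotheses $H_1,H_2,\ldots$ arrive in a stream, and conclusions have to be drawn from the part seen so far. A *true discovery procedure* gives a lower confidence bound $\boldsymbol d(S)$ for the number of false hypotheses in each finite query set $S$. The bounds hold simultaneously, so $S$ may be selected after inspecting the data [7, 9]. Equivalently, $|S|-\boldsymbol d(S)$ bounds the number of false discoveries in $S$.

Offline, every admissible procedure is a closed test [8]. Fischer and Ramdas [6] proved the online counterpart for *coherent* procedures, whose bounds for different sets are logically compatible. Such procedures must use anytime-valid intersection tests, and therefore e-values. Their `SeqE-Guard` algorithm improves the earlier online bounds of [11, 13]. They also gave a two-hypothesis online procedure that no coherent online procedure dominates.

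These results leave open how much further improvement is possible. Could better anytime-valid tests recover the offline bounds, perhaps up to a constant factor? And does coherence cost an occasional discovery, or many?

### 1.1 Our contribution

We answer both questions in the worst case, for independent p-values and intersection tests that use only the p-values in their own intersection.

**Our theoretical contribution.** We find the smallest inflation of an offline false discovery bound that always makes it valid online, including the leading constant (Theorem 2.2). The result covers offline bounds up to $N^{1-c}$ among $N$ hypotheses, with and without coherence. The lower bounds apply to all online procedures of the respective kind, and so to every future improvement of `SeqE-Guard`. We also show that coherence can cost all but one of more than $N^{1-c}$ true discoveries (Corollary 4.2).

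**Our methodological contribution.** We introduce *replication e-values*, which measure how often a rejection recurs in every cell of a random partition. They convert any offline closed test of the above type into an online procedure with the optimal worst-case inflation (Theorem 3.4). They also give a geometric tail bound, with the best possible rate, for the errors of offline closed testing itself (Corollary 3.3).

### 1.2 Paper outline

Section 2 defines the price of an online guarantee and states the main theorem. Section 3 proves the upper bounds, and Section 4 presents the lower bounds. Supplementary Material S.1 discusses earlier work, and S.2 proves the lower bounds.

## 2 The price of an online guarantee

Let $P_1,P_2,\ldots\in[0,1]$ be independent, and let $H_i$ state that $P_i$ is uniform. Write $I_0$ for the index set of true hypotheses and $\mathbb P_0$ for the law under which all are true. Put $[n]=\{1,\ldots,n\}$ and $\mathcal F_n=\sigma(P_1,\ldots,P_n)$. The level $\alpha\in(0,1)$ is fixed.

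### 2.1 Coherent online procedures

A *procedure* assigns a random integer $\boldsymbol d(S)\ge0$ to each finite $S\subseteq\mathbb N$, with $\boldsymbol d(\emptyset)=0$, such that under every law in the model
$$\mathbb P\big(\boldsymbol d(S)\le |S\setminus I_0|\text{ for all }S\big)\ge1-\alpha .$$
It is *online* if $\boldsymbol d(S)$ is $\mathcal F_{\max S}$-measurable. It is *coherent* if, for disjoint $S$ and $U$,
$$\boldsymbol d(S)+\boldsymbol d(U)\le \boldsymbol d(S\cup U)\le \boldsymbol d(S)+|U|. \tag{1}$$

**Fact 1** (online closure principle; [5] and [6, Section 2.2]). *For each $I\subseteq\mathbb N$ let $\psi_I$ be an $\mathcal F_{\sup I}$-measurable level-$\alpha$ test of $H_I=\bigcap_{i\in I}H_i$. Suppose the family is increasing, meaning that $\psi_I\le\psi_{I\cup K}$ whenever $I$ is finite and all elements of $K$ exceed those of $I$. Then*
$$\boldsymbol d^\psi(S)=\min\{|S\setminus I|: I\subseteq[\max S],\ \psi_I=0\}$$
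*is a coherent online procedure.*

### 2.2 Offline schemes

A *scheme* consists of a test $\phi^n_J\in\{0,1\}$ for each horizon $n$ and each $J\subseteq[n]$. We require that $\mathbb P_0(\phi_J^n=1)\le\alpha$ and that the test is *self-contained*: it is a measurable function of $(P_i)_{i\in J}$ alone. In particular, $\phi^n_\emptyset=0$. The scheme is *monotone* if lowering p-values never undoes a rejection.

Offline closed testing of $H_1,\ldots,H_n$ bounds the number of false discoveries in $S\subseteq[n]$ by
$$v_n(S)=\max\{|S\cap J|:J\subseteq[n],\ \phi^n_J=0\}.$$
Thus
$$v_n(S)<k\iff \phi^n_J=1\text{ for all }J\subseteq[n]\text{ with }|J\cap S|\ge k. \tag{2}$$
Our benchmark for nonempty $S$ is $v(S)=v_{\max S}(S)$. It is the bound of an analyst who knew in advance that the stream would end at $\max S$.

We single out three classes of schemes.

- A scheme is *horizon-free* if $\phi_J^n=\phi_J$ does not depend on $n$.
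- It is *symmetric* if it is horizon-free and $\phi_J$ is a symmetric function of its p-values, the same function for all $J$ of a given size. The Bonferroni, Simes and Fisher tests are examples.
- It is *anytime-valid* if $\mathbb P_0(\exists n:\phi^n_{I\cap[n]}=1)\le\alpha$ for all $I\subseteq\mathbb N$.

For an anytime-valid scheme, taking $I=I_0$ shows that $|S|-v(S)$ is already an online procedure. It may be incoherent.

### 2.3 The exact price

Given a class of schemes, let $\operatorname{price}(N,k)$ be the least integer $m$ with the following property. For every scheme in the class there is an online procedure $\boldsymbol d$ such that, almost surely under every law in the model,
$$v(S)<k\quad\Longrightarrow\quad |S|-\boldsymbol d(S)<m\qquad(\emptyset\ne S\subseteq[N]).$$
The *coherent* price is defined in the same way, with $\boldsymbol d$ required to be coherent.

To express these prices, let $G_k(\mu)=\mathbb P(\mathrm{Poisson}(\mu)\ge k)$ and
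$$b_k=\max_{\mu>0}\frac{\log(G_k(\mu)/\alpha)}{\mu},\qquad \theta_k=\log(1+b_k). \tag{3}$$
The ratio tends to $-\infty$ as $\mu\to0$, and to $0$ from above as $\mu\to\infty$. Hence the maximum is positive and attained. Fix a maximizer $\mu_k$ and put $\nu_k=(1+b_k)\mu_k$.

**Lemma 2.1.** *A $\mathrm{Poisson}(\mu_k)$ variable conditioned to be at least $k$ has mean $\nu_k$. Moreover, $k\theta_k\to\log(1/\alpha)$, and there are $c_1,c_2>0$, depending only on $\alpha$, such that for all $k\ge1$*
$$c_1\le k\theta_k\le kb_k\le c_2,\qquad k\le\nu_k\le c_2k.$$

*Proof.* The function $\log G_k(\mu)-b_k\mu$ is maximal at $\mu_k$, so $G_k'(\mu_k)=b_kG_k(\mu_k)$. The derivative $G_k'(\mu)$ is the Poisson probability of $k-1$. The conditional mean is therefore $\mu_k(G_k+G_k')(\mu_k)/G_k(\mu_k)=\nu_k$. In particular, $\nu_k\ge k$.

By the law of large numbers, $G_k(zk)$ tends to $0$ for $z<1$ and to $1$ for $z>1$. Since $G_k(\mu_k)>\alpha$, we get $\liminf\mu_k/k\ge1$. Together with $b_k\mu_k\le\log(1/\alpha)$, this gives $\limsup kb_k\le\log(1/\alpha)$. Inserting $\mu=zk$ in (3) for any $z>1$ gives $\liminf kb_k\ge\log(1/\alpha)/z$. So $kb_k$ and $k\theta_k$ converge to $\log(1/\alpha)$. Finally, $\nu_k\le(1+1/b_k)\log(1/\alpha)=O(k)$. ∎

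**Theorem 2.2.** *Consider independent p-values and self-contained tests. Fix $\alpha,c\in(0,1)$, and let $N\to\infty$ with $1\le k=k_N\le N^{1-c}$. For each of the seven entries $L$ of Table 1,*
$$\operatorname{price}(N,k)=(1+o(1))\,\frac{L}{\theta_k}.$$
*The same holds if only monotone schemes are allowed.*

| Class of schemes | Any online procedure | Coherent online procedure |
|---|---|---|
| Symmetric | $\log\log N$ | $\log\log N$ |
| Horizon-free | $\log(N/k)$ | $\log(N/k)$ |
| Anytime-valid | (no loss) | $\log(N/k)$ |
| All | $\log N$ | $\log(N^2/k)$ |

*Table 1: The value of $L$. For fixed $k$, coherence asymptotically doubles the price in the last row.*

For $k=1$, solving (3) shows that $\rho=e^{-\theta_1}$ satisfies $\rho(1-\rho)^{(1-\rho)/\rho}=\alpha$. This gives $\theta_1\approx2.06$ at $\alpha=0.05$. For large $k$, the price is about $kL/\log(1/\alpha)$. The worst-case loss thus remains a diverging factor even when the offline bound is large.

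**Remark 1.** Self-containedness cannot simply be dropped. At horizon $n$, reject every nonempty intersection if the fractional part of $P_1+\dots+P_n$ is at most $\alpha$. These tests are valid under independence. Under $\mathbb P_0$, we have $v([N-1])=0$ or $v([N])=0$ with probability $1-(1-\alpha)^2>\alpha$. The price would therefore be at least $N$.

## 3 Online closed testing with replication e-values

By (2), a small offline bound for a large set forces many intersections to be rejected. Many of these are disjoint, and disjoint intersections are tested independently. We turn this observation into an e-value.

### 3.1 Replication e-values

Let $\pi_{q,k}(t)$ be the probability that each of $q$ cells receives at least $k$ balls when $t$ balls are placed independently and uniformly.

**Lemma 3.1.** *If $t\ge q\nu_k$, then $\pi_{q,k}(t)\ge\alpha^q\exp(q\nu_k\theta_k)$.*

*Proof.* We omit the subscripts. Walkup's theorem [17] states that the binomial convolution $\sum_j\binom sj a_ja'_{s-j}$ of two nonnegative log-concave sequences without internal zeros is log-concave in $s$. The sequence $q^s\pi(s)$ is the $q$-fold binomial convolution of $\mathbf 1\{j\ge k\}$. Hence $\log\pi$ is concave on the integers $s\ge qk$. It is also nondecreasing and bounded there. Extend it to $[qk,\infty)$ by linear interpolation.

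Let $T$ be the sum of $q$ independent $\mathrm{Poisson}(\mu)$ variables, each conditioned to be at least $k$. Lemma 2.1 gives $\mathbb ET=q\nu$. Write $p_z$ for the $\mathrm{Poisson}(z)$ mass function. Poisson splitting and the identity $G(\mu)=\alpha e^{b\mu}$ yield
$$\mathbb P(T=s)=\frac{p_{q\mu}(s)\,\pi(s)}{G(\mu)^q}=p_{q\nu}(s)\,\alpha^{-q}e^{-\theta s}\pi(s).$$
The relative entropy of the law of $T$ with respect to $p_{q\nu}$ is nonnegative. Therefore $\mathbb E\log\pi(T)\ge q\log\alpha+q\nu\theta$. By Jensen's inequality and monotonicity, $\mathbb E\log\pi(T)\le(\log\pi)(q\nu)\le\log\pi(t)$. ∎

For $I\subseteq[n]$ and $q\ge1$, define the *replication e-value*
$$E^n_q(I)=\alpha^{-q}\,q^{-|I|}\sum_{\chi:I\to[q]}\ \prod_{a=1}^q\phi^n_{\chi^{-1}(a)} .$$
Up to the factor $\alpha^{-q}$, it is the probability that all cells of a random partition of $I$ are rejected. It depends only on $(P_i)_{i\in I}$. For horizon-free schemes we omit the superscript $n$.

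**Proposition 3.2.** *Under $H_I$ we have $\mathbb E[E^n_q(I)]\le1$. If $S\subseteq[n]$ satisfies $v_n(S)<k$ and $|I\cap S|\ge q\nu_k$, then $E_q^n(I)\ge\exp(q\nu_k\theta_k)$.*

*Proof.* For fixed $\chi$, the $q$ tests use disjoint sets of null p-values, so their product has mean at most $\alpha^q$. For the second claim, (2) shows that the product equals one whenever every cell contains at least $k$ elements of $S$. Thus $E_q^n(I)\ge\alpha^{-q}\pi_{q,k}(|I\cap S|)$, and Lemma 3.1 applies. ∎

**Corollary 3.3.** *For independent p-values, every scheme and all $n,k,m\ge1$,*
$$\mathbb P\big(\exists S\subseteq[n]:\ v_n(S)<k,\ |S\cap I_0|\ge m\big)\le e^{-\theta_k(m-\nu_k)}.$$
*For fixed $k$ and $m\to\infty$, the rate $\theta_k$ is the best possible uniformly over $n$, even among monotone symmetric schemes.*

*Proof.* The bound is trivial if $m<\nu_k$. Otherwise, take $q=\lfloor m/\nu_k\rfloor$ and apply Proposition 3.2 and Markov's inequality to $E^n_q(I_0\cap[n])$. Sharpness is shown after Lemma S.1. ∎

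**Example 1.** A set $S$ has $v_n(S)=0$ exactly when closed testing rejects each of its hypotheses individually. At $\alpha=0.05$, Corollary 3.3 therefore bounds the probability of $m$ or more false rejections by $9.1\cdot0.128^m$, whichever self-contained tests are used.

### 3.2 Making offline procedures online

For real $z\ge1$ put
$$\gamma(z)=\frac1{\log_2(z+1)}-\frac1{\log_2(z+2)},\qquad\lambda(z)=\log\frac1{\gamma(z)}.$$
Then $\sum_{j\ge1}\gamma(j)=1$, the function $\lambda$ is positive and increasing, and $\lambda(z)=\log z+O(\log\log(z+2))$. For $1\le k\le n$, define $\ell=\ell(n,k)$ as follows.

| Case | Scheme | $\ell(n,k)$ |
|---|---|---|
| (a) | symmetric | $\lambda(\log_2 2n)$ |
| (b) | horizon-free or anytime-valid | $\lambda(\log_2 2n)+\lambda(2n/k)$ |
| (c) | arbitrary | $\lambda(\log_2 2n)+\lambda(2n/k)+\lambda(n)$ |
| (d) | arbitrary, coherence not required | $\lambda(n)$ |

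Let $q(n,k)$ be the least positive integer $q$ with
$$q\nu_k\theta_k\ge\ell+2\lambda(4q+4)+\log(2/\alpha). \tag{4}$$

**Theorem 3.4.** *Consider independent p-values and a scheme as in one of the cases (a)–(d). There is an online procedure $\boldsymbol d$, coherent in cases (a)–(c), with the following property. For every outcome, every $S$ with $\max S=n$, and every $k$ with $v(S)<k\le n$,*
$$|S|-\boldsymbol d(S)<(q(n,k)+1)\,\nu_k\le\frac{\ell+C\log(2+\ell)}{\theta_k}. \tag{5}$$
*The constant $C$ depends only on $\alpha$.*

*Proof.* We start with the second inequality. Lemma 2.1 gives $c_1\le\nu_k\theta_k\le c_2^2$, which settles the case $q(n,k)=1$. If $q=q(n,k)\ge2$, minimality gives
$$(q-1)\nu_k\theta_k<\ell+2\lambda(4q)+\log(2/\alpha).$$
This implies $q=O(1+\ell)$, and then $(q+1)\nu_k\theta_k\le\ell+O(\log(2+\ell))$.

For cases (a)–(c) we use Fact 1. It suffices to construct a family $\psi$ as in Fact 1 such that, for $S,n,k$ as in the theorem and $q=q(n,k)$,
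$$I\subseteq[n],\quad |I\cap S|\ge(q+1)\nu_k\quad\Longrightarrow\quad\psi_I=1. \tag{6}$$
Write $I^{(s)}$ for the $s$ smallest elements of $I$.

*Case (c).* Set $\psi_I=1$ if there are integers $q,i,n\ge1$ and $j\ge0$ such that $s=2^ji\le|I|$, $I^{(s)}\subseteq[n]$ and
$$E_q^n(I^{(s)})\ge\frac1{\alpha\,\gamma(q)\gamma(i)\gamma(j+1)\gamma(n)}.$$
Markov's inequality and a union bound show that $\psi_I$ has level $\alpha$. The family is increasing because appending later indices preserves all initial segments. Although $n$ may exceed $\sup I$, the test uses only $(P_i)_{i\in I}$, so it is $\mathcal F_{\sup I}$-measurable.

To check (6), choose $j$ with $2^j\le k<2^{j+1}$ and put $i=\lfloor|I|/2^j\rfloor$. Then $1\le i\le2n/k$ and $j+1\le\log_22n$. Passing from $I$ to $I^{(s)}$ removes fewer than $k\le\nu_k$ elements, so $|I^{(s)}\cap S|\ge q\nu_k$. Proposition 3.2 and (4) give $\psi_I=1$.

*Case (b).* For a horizon-free scheme, repeat this argument without the index $n$ and the factor $\gamma(n)$. For an anytime-valid scheme, the tests $\bar\phi_J=\max_{n\ge\max J}\phi^n_J$ form a horizon-free scheme whose bounds are at most $v$. Apply the result to that scheme.

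*Case (a).* For finite $I$ with $|I|\ge s$, define
$$U_{q,s}(I)=\binom{|I|}{s}^{-1}\sum_{J\subseteq I,\ |J|=s}E_q(J).$$
By symmetry, $(U_{q,s}(I^{(t)}))_{t\ge s}$ is a sequence of U-statistics with a fixed kernel. Under $H_I$ it is therefore a nonnegative reverse martingale [16, Chapter 5], with mean at most one. By Doob's inequality, it ever reaches a level $z>0$ with probability at most $1/z$.

Set $\psi_I=1$ if there are integers $q,i,t\ge1$ and $j\ge0$ such that $s=2^ji\le t\le|I|$ and
$$U_{q,s}(I^{(t)})\ge\frac1{\alpha\,\gamma(q)\gamma(i)\gamma(j+1)}.$$
As before, this family satisfies the assumptions of Fact 1.

To check (6), take $t=|I|$. Let $j\ge0$ be minimal with $t\le4(q+1)2^j$, and put $i=\lfloor t/2^j\rfloor$. Then $1\le i\le4q+4$ and $j+1\le\log_22n$. If $j=0$, then $s=t$. Otherwise, $t-s<2^j<t/(2q+2)$.

A uniformly random $s$-subset $J$ of $I$ therefore omits, on average, at most a fraction $1/(2q+2)$ of $I\cap S$. With probability at least $1/2$ it omits at most a fraction $1/(q+1)$, and then $|J\cap S|\ge q\nu_k$. Proposition 3.2 gives $U_{q,s}(I)\ge\frac12\exp(q\nu_k\theta_k)$, and (4) gives $\psi_I=1$.

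*Case (d).* With probability at least $1-\alpha$,
$$E_q^n(I_0\cap[n])<\frac1{\alpha\gamma(q)\gamma(n)}\quad\text{for all }q,n.$$
On this event, Proposition 3.2 and (4) show that $|S\cap I_0|<q(n,k)\nu_k$ whenever $v(S)<k\le n=\max S$. Let $\boldsymbol d(S)$ be the maximum of $0$ and the numbers $|S|+1-\lceil q(n,k)\nu_k\rceil$ over these $k$. This is an online procedure satisfying (5). ∎

The e-values are needed only for the proof. A user can compute the offline bound, set $k=v(S)+1$ and, if $k\le n$, report that $S$ contains fewer than $(q(n,k)+1)\nu_k$ true hypotheses. By (5), these reports hold simultaneously over all sets and times.

**Remark 2.** For monotone schemes, the procedures remain valid without independence, provided $\mathbb P(P_i\le z\mid\mathcal F_{i-1})\le z$ for all $i\in I_0$ and $z\in[0,1]$. This is the assumption on p-values in [6, 11]. Indeed, let $F_i$ be the conditional distribution function of $P_i$, and let the $\xi_i$ be auxiliary independent uniforms. The variables
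$$F_i(P_i-)+\xi_i\{F_i(P_i)-F_i(P_i-)\}\qquad(i\in I_0)$$
are independent and uniform, and the $i$th is at most $P_i$. Substituting them for the null p-values can only increase the replication e-values.

## 4 No online procedure can do better

The next result provides alternatives under which the benchmark makes correct discoveries and the online procedure misses them. The online procedure may know $N$, $k$ and the scheme, and it may use any level $\beta<1$.

**Theorem 4.1.** *Fix $\alpha,\beta,c\in(0,1)$, $\varepsilon\in(0,1/10)$ and an entry $L$ of Table 1. Let $1\le k=k_N\le N^{1-c}$. For all large $N$, the class in that row contains a monotone scheme with the following property.*

*For every level-$\beta$ procedure $\boldsymbol d$ of the kind in that column, there are a product law $\mathbb Q$ with nonincreasing marginal densities and a data-dependent set $S\subseteq[N]$ of false hypotheses such that*
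$$\mathbb Q\Big(|S|\ge(1-5\varepsilon)\frac L{\theta_k},\ v(S)<k\Big)\ge1-o(1),\qquad \mathbb Q\big(\boldsymbol d(S)\le1\big)\ge1-\beta-o(1).$$
*The $o(1)$ terms do not depend on $\boldsymbol d$.*

The proof is in Supplementary Material S.2. Its basic test rejects when at least $k$ p-values are small and none is close to one. Under the global null, the resulting closed procedure certifies a set of size $m$ with probability about $e^{-\theta_km}$. We arrange about $e^L$ nearly independent opportunities for this to happen. If $\theta_km$ is sufficiently far below $L$, an actual signal at one of them cannot be distinguished from noise.

A symmetric scheme offers one opportunity per scale, and a horizon-free scheme offers one per location. A general scheme offers one for each pair of a location and a horizon. An incoherent procedure can wait to see which location the later data leave relevant. By (1), a coherent procedure has to commit at the location itself.

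*Proof of Theorem 2.2.* For the upper bound, use Theorem 3.4. In each case, $\ell(n,k)\le\ell(N,k)=(1+o(1))L$ for $k\le n\le N$. Sets with $\max S<k$ need no treatment, since $k=o(L/\theta_k)$.

For the lower bound, take $\beta=\alpha$ in Theorem 4.1. With positive probability, $v(S)<k$ and $|S|-\boldsymbol d(S)\ge(1-5\varepsilon)L/\theta_k-1$. Now let $\varepsilon\downarrow0$. ∎

**Corollary 4.2.** *Fix $\alpha,\beta,c\in(0,1)$ and consider independent p-values. For all large $N$ there is a level-$\alpha$ online procedure $\boldsymbol d^*$ with the following property. For every coherent level-$\beta$ online procedure $\boldsymbol d$, there are a product law and a data-dependent $S\subseteq[N]$ such that, with probability at least $1-\beta-o(1)$,*
$$\boldsymbol d^*(S)\ge\big(1-O(1/\log N)\big)|S|>N^{1-c}\qquad\text{and}\qquad\boldsymbol d(S)\le1.$$

*Proof.* Apply Theorem 4.1 to the anytime-valid class, with $k=\lfloor N^{1-c}\rfloor$ and $\varepsilon=1/20$. Put $\boldsymbol d^*(S)=|S|-v(S)$. On the first event of that theorem, $\boldsymbol d^*(S)>|S|-k$, and Lemma 2.1 gives $|S|\ge ck\log N/(2c_2)$. ∎

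The corollary applies to `SeqE-Guard` with any sequential e-values computed from the p-values. The alternative depends on $\boldsymbol d$, so the corollary does not assert that $\boldsymbol d^*$ dominates $\boldsymbol d$.

## 5 Discussion

Fischer and Ramdas showed that online closed testing requires anytime-valid tests. For independent p-values and self-contained tests, Theorem 2.2 gives the worst-case cost of an online guarantee to first order. No constant factor suffices, even for monotone symmetric tests, and replication e-values attain the optimal factor. Coherence adds nothing to the first-order price for symmetric or horizon-free schemes, but it does for the other two classes.

These are worst-case statements about classes of schemes. A particular test, such as that of Simes, may admit a much cheaper conversion, and we do not claim that (5) uniformly improves `SeqE-Guard`. We have also not determined the price when $k=N^{1-o(1)}$, or found an efficient algorithm for the full coherent procedures of Theorem 3.4.

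## References

1. L. Addario-Berry, N. Broutin, L. Devroye and G. Lugosi. On combinatorial testing problems. *Ann. Statist.* 38, 2010.
2. E. Clerico, H. Ota and M. Imaizumi. Local simultaneous true-discovery bounds. arXiv:2612.07282, 2026.
3. R. de Heide. Dynamic e-closure for online hypotheses with any-time-valid evidence: closure principles and projective mergers. arXiv:2608.09927, 2026.
4. R. H. Farrell. Asymptotic behavior of expected sample size in certain one sided tests. *Ann. Math. Statist.* 35, 1964.
5. L. Fischer, M. Bofill Roig and W. Brannath. The online closure principle. *Ann. Statist.* 52, 2024.
6. L. Fischer and A. Ramdas. Admissible online closed testing must employ e-values. arXiv:2407.15733, 2024.
7. C. R. Genovese and L. Wasserman. Exceedance control of the false discovery proportion. *J. Amer. Statist. Assoc.* 101, 2006.
8. J. J. Goeman, J. Hemerik and A. Solari. Only closed testing procedures are admissible for controlling false discovery proportions. *Ann. Statist.* 49, 2021.
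9. J. J. Goeman and A. Solari. Multiple testing for exploratory research. *Statist. Sci.* 26, 2011.
10. L. Janson and W. Su. Familywise error rate control via knockoffs. *Electron. J. Statist.* 10, 2016.
11. E. Katsevich and A. Ramdas. Simultaneous high-probability bounds on the false discovery proportion in structured, regression and online settings. *Ann. Statist.* 48, 2020.
12. T. Manole and A. Ramdas. Martingale methods for sequential estimation of convex functionals and divergences. *IEEE Trans. Inform. Theory* 69, 2023.
13. I. Meah, G. Blanchard and E. Roquain. False discovery proportion envelopes with m-consistency. *J. Mach. Learn. Res.* 25, 2024.
14. N. Meinshausen and P. Bühlmann. Stability selection. *J. R. Stat. Soc. B* 72, 2010.
15. N. Nisan and A. Wigderson. Hardness vs randomness. *J. Comput. System Sci.* 49, 1994.
16. R. J. Serfling. *Approximation Theorems of Mathematical Statistics.* Wiley, 1980.
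17. D. W. Walkup. Pólya sequences, binomial convolution and the union of random sets. *J. Appl. Probab.* 13, 1976.
18. Z. Xu, L. Fischer and A. Ramdas. Improving online FDR procedures via online analogs of e-closure and compound e-values. arXiv:2603.24792, 2026.

---

# Supplementary material

## S.1 Related literature

The closest works are those of Fischer and Ramdas [6], whose framework we use, and Clerico, Ota and Imaizumi [2]. The latter study admissibility under general information restrictions without assuming coherence. Both show that coherence can conflict with admissibility. Our results quantify that conflict as the number of hypotheses grows.

Closure principles for online false discovery rate control appear in [3, 18]. Particular online bounds along a query path are constructed in [6, 11, 13]. We know of no earlier published result that determines the prices in Table 1.

Several of our tools have precedents.

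- Multiplying error probabilities over disjoint random subsamples underlies stability selection [14], which splits the observations in two. We split the hypotheses into many cells, and closure forces the rejection to recur.
- Manole and Ramdas [12] combine reverse martingales with geometric epochs, as we do in case (a).
- Iterated-logarithm lower bounds in sequential testing go back to Farrell [4].
- Our basic test resembles the knockoff rule of Janson and Su [10], in which evidence in the wrong direction stops the rejections.
- Lemma S.2 is a standard truncated second-moment argument; see [1] for the method.
- The polynomial set system in S.2.4 is that of Nisan and Wigderson [15].

## S.2 Proof of Theorem 4.1

Below, $C$ denotes a constant depending only on $\alpha$.

### S.2.1 The basic test

Fix $k$, $\varepsilon\in(0,1/10)$ and an integer $r\ge2/\varepsilon$. Put $b=(1+\varepsilon)b_k$ and $w=(1+\varepsilon)/r\le\varepsilon$. Define $\delta$, $x$ and $y$ by
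$$e^{-(1+b)\delta}=1-w,\qquad x=e^{-b\delta}(1-e^{-\delta}),\qquad y=1-e^{-b\delta},$$
so that $x+y=w$. Call an index $i$ *low* if $P_i\le x$ and *high* if $P_i>1-y$. The test
$$g_J=\mathbf 1\{J\text{ contains at least }k\text{ low indices and no high index}\}$$
is monotone and symmetric.

Moving the mass of the high region to the low region gives the nonincreasing density
$$f=\frac wx\,\mathbf 1_{[0,x]}+\mathbf 1_{(x,1-y]}.$$
For finite $A$, let $\mathbb Q_A$ have density $\Lambda_A=\prod_{i\in A}f(P_i)$ with respect to $\mathbb P_0$. Let $S_A$ be the set of low indices in $A$. Under $\mathbb Q_A$, all hypotheses in $A$ are false, and almost surely no index in $A$ is high.

Finally, put $\omega(z)=\min\{z,\alpha e^{-\varepsilon c_1z}\}$ and $\alpha'=\sup_{z\ge0}\omega(z)$. Then $\alpha'<\alpha$, and $\alpha'$ depends only on $\alpha$ and $\varepsilon$.

**Lemma S.1.**

1. *For every finite $J$, $\ \mathbb P_0(g_J=1)\le\omega(\delta|J|/k)\le\alpha'$.*
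2. *We have $y\le C\theta_k/r$, $\ \int f^2\le1+C\theta_k/r$ and $1/x\le Cr$.*
3. *If $|A|=mr$, then with $\mathbb Q_A$-probability at least $1-2/(\varepsilon^2m)$,*
$$|S_A|\ge m\qquad\text{and}\qquad\Lambda_A\le e^{(1+5\varepsilon)m\theta_k}.$$

*Proof.* (1) Put $\mu=\delta|J|$. No index of $J$ is high with probability $e^{-b\mu}$. Given this, each index is independently low with probability $1-e^{-\delta}$. Such a Bernoulli variable is stochastically dominated by $\mathrm{Poisson}(\delta)$, so
$$\mathbb P_0(g_J=1)\le e^{-b\mu}G_k(\mu).$$
Markov's inequality bounds this by $\mu/k$. By (3) and Lemma 2.1, it is also at most $\alpha e^{-\varepsilon b_k\mu}\le\alpha e^{-\varepsilon c_1\mu/k}$.

(2) Using $e^u-1\le ue^u$ and $1-e^{-u}\ge ue^{-u}$, we obtain
$$\frac yx=\frac{e^{b\delta}-1}{1-e^{-\delta}}\le\frac b{1-w}\le\frac{1+\varepsilon}{1-\varepsilon}\,b_k. \tag{S1}$$
Now use $b_k\le(c_2/c_1)\theta_k$ and $b_k\le c_2$, together with
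$$y\le \frac{wy}x,\qquad\int f^2=1+\frac{wy}x,\qquad\frac1x=\frac{1+y/x}w.$$

(3) Under $\mathbb Q_A$, the count $|S_A|$ is binomial with mean $(1+\varepsilon)m$. Chebyshev's inequality places it in $[m,(1+2\varepsilon)m]$ with the stated probability. Almost surely, $\log\Lambda_A=|S_A|\log(1+y/x)$. By (S1) and concavity, $\log(1+y/x)\le\theta_k(1+\varepsilon)/(1-\varepsilon)$. It remains to note that $(1+2\varepsilon)(1+\varepsilon)/(1-\varepsilon)\le1+5\varepsilon$. ∎

*Sharpness in Corollary 3.3.* Take $\phi_J=g_J$, $n=mr$ and $A=[n]$. Consider the event that no index of $A$ is high and both inequalities in part 3 hold. On this event, $v_n(S_A)<k$ and $|S_A|\ge m$. By a change of measure, its $\mathbb P_0$-probability is at least
$$\Big(1-\frac2{\varepsilon^2m}\Big)e^{-(1+5\varepsilon)m\theta_k}.$$
Since $\varepsilon$ can be arbitrarily small, the rate is sharp. ∎

### S.2.2 Hiding one alternative among many

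**Lemma S.2.** *Let $\mathbb Q_1,\ldots,\mathbb Q_M$ have densities $\Lambda_1,\ldots,\Lambda_M$ with respect to $\mathbb P_0$. Suppose that $\mathbb Q_a(\Lambda_a>\Gamma)\le\eta$ for all $a$, and that $\mathbb E_0[\Lambda_a\Lambda_{a'}]\le1+\eta$ for $a\ne a'$. Then every event $F$ satisfies*
$$\min_a\mathbb Q_a(F)\le\mathbb P_0(F)+\eta+\sqrt{3\eta+\Gamma/M}.$$

*Proof.* Let $Z=M^{-1}\sum_a\Lambda_a\mathbf 1\{\Lambda_a\le\Gamma\}$. Then $\mathbb E_0Z\ge1-\eta$ and $\mathbb E_0Z^2\le1+\eta+\Gamma/M$. Hence $\mathbb E_0(Z-1)^2\le3\eta+\Gamma/M$. The average of the $\mathbb Q_a(F)$ is at most
$$\eta+\mathbb E_0[Z\mathbf 1_F]\le\eta+\mathbb P_0(F)+\mathbb E_0|Z-1|.$$
The Cauchy–Schwarz inequality completes the proof. ∎

From now on, set
$$m=\lceil(1-5\varepsilon)L/\theta_k\rceil,\qquad\Gamma=e^{(1+5\varepsilon)m\theta_k},\qquad F=\{\exists S\subseteq[N]:\boldsymbol d(S)>0\}.$$
Validity gives $\mathbb P_0(F)\le\beta$. By Lemma 2.1,
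$$m\to\infty,\qquad m=O(kL),\qquad m\theta_k=O(L),\qquad\Gamma=O\big(e^{(1-25\varepsilon^2)L}\big).$$
Lemmas S.1 and S.2 therefore imply the following.

**(H)** *Consider $M\ge e^{(1-o(1))L}$ laws $\mathbb Q_A$ with $|A|=mr$, where $r$ may differ between the laws. Suppose the cross moments of their densities are uniformly at most $1+o(1)$. Then one of them satisfies $\mathbb Q_A(F)\le\beta+o(1)$ and $\mathbb Q_A(|S_A|\ge m)\ge1-o(1)$.*

### S.2.3 Symmetric schemes

Here $L=\log\log N$. Let $R=\lceil\log N\rceil$, and let $M$ be maximal with $2mR^M\le N$. For large $N$ we have $N/(2m)\ge N^{c/2}$, so $\log M\ge(1-o(1))L$.

For $a\in[M]$, use the basic test with $r=R^a$, and denote the test and its parameters by $g^a,\delta_a,y_a$. Define the monotone symmetric scheme
$$\phi_J=\max_{a\le M}g^a_J.$$

To check its level, put $z_a=\delta_a|J|/k$. Convexity of $w\mapsto-\log(1-w)$ gives $z_{a+1}\le z_a/R$. Hence at most one $z_a$ lies in $(R^{-1/2},R^{1/2}]$, and it contributes at most $\alpha'$ to $\sum_a\omega(z_a)$. For the smaller values use $\omega(z)\le z$, and for the larger ones use $\omega(z)\le1/(\varepsilon c_1z)$. Summing the two geometric series gives, for large $N$,
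$$\mathbb P_0(\phi_J=1)\le\sum_a\omega(z_a)\le\alpha'+2R^{-1/2}\Big(1+\frac1{\varepsilon c_1}\Big)\le\alpha .$$

Let $A_1,\ldots,A_M$ be consecutive intervals starting at $1$, with $|A_a|=mR^a$. They fit into $[N]$. Define $\mathbb Q_{A_a}$ and $S_{A_a}$ using $r=R^a$. The intervals are disjoint, so all cross moments equal one. Choose $a$ by (H), and take $\mathbb Q=\mathbb Q_{A_a}$ and $S=S_{A_a}$. Outside $F$ we have $\boldsymbol d(S)=0$.

The probability that some index before $A_a$ is high for $g^a$ is at most
$$2mR^{a-1}y_a\le2Cm\theta_k/R=O(L/R)=o(1).$$
Almost surely, no index in $A_a$ is high for $g^a$. Thus, with probability $1-o(1)$, the test $g^a$ rejects every $J\subseteq[\max A_a]$ with $|J\cap S|\ge k$. By (2), $v(S)<k$. This proves both entries of the first row.

### S.2.4 The other three classes

Choose a prime $r\asymp\log^3N$, and use the basic test with this $r$ throughout. Starting at $1$, place
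$$B=\lfloor N/(2mr^2)\rfloor$$
consecutive *blocks* of length $mr^2$. They lie in $[1,N/2]$. Since $k\le N^{1-c}$,
$$\log B\ge\log(N/k)-O(\log\log N)=(1-o(1))\log(N/k).$$
Divide each block into $r^2$ groups of size $m$, labeled by the points of $\mathbb F_r^2$.

Let $\mathcal N$ be the set of integers in $(N/2,N]$, and put $D=\lceil\log N\rceil$. As $r^{D+1}\ge N$, we can assign distinct polynomials $h_n$ over $\mathbb F_r$, of degree at most $D$, to the elements $n\in\mathcal N$. Let $A_{j,n}$ be the union of the groups in block $j$ whose labels lie on the graph of $h_n$.

Each $A_{j,n}$ has $mr$ elements, and two different such sets share at most $mD$ elements. By Lemma S.1, their cross moment is at most
$$\Big(\int f^2\Big)^{mD}\le\exp(Cm\theta_kD/r)=1+o(1). \tag{S2}$$

For $J\subseteq[N]$, let $j(J)$ be the last block that meets $J$. For $n\in\mathcal N$ define
$$\tau^n_J=\max\Big\{g_{J\cap A_{j(J),n}},\ \mathbf 1\{P_i\le N^{-2}\text{ for some }i\in J\}\Big\},$$
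where the first term is zero if $J$ meets no block. These tests are monotone and self-contained. Their size is at most $\alpha'+1/N\le\alpha$ for large $N$.

**Horizon-free schemes, $L=\log(N/k)$.** Take $\phi_J=\tau^N_{J\cap[N]}$. Apply (H) to the $B$ sets $A_{j,N}$. For the resulting $j$, take $\mathbb Q=\mathbb Q_{A_{j,N}}$ and $S=S_{A_{j,N}}$.

Every $J\subseteq[\max S]$ with $|J\cap S|\ge k$ has $j(J)=j$, and is therefore almost surely rejected. Hence $v(S)<k$, while $\boldsymbol d(S)=0$ outside $F$. This proves both entries of the second row.

**All schemes, any online procedure, $L=\log N$.** Take $\phi^n_J=g_{J\cap(A_{1,n}\cup\{n\})}$ for $n\in\mathcal N$, and $\phi_J^n=0$ otherwise. For $n\in\mathcal N$, let $\mathbb Q_n$ have density
$$\Lambda_{A_{1,n}}\,\mathbf 1\{P_n\le x\}/x .$$
Under $\mathbb P_0$, the additional factors have mean one and are independent of each other and of the blocks. So (S2) still bounds the cross moments.

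Apply Lemma S.2 with $M=|\mathcal N|\ge N/2$ and with $Cr\Gamma=o(M)$ in place of $\Gamma$. It gives an $n$ with $\mathbb Q_n(F)\le\beta+o(1)$. Take $\mathbb Q=\mathbb Q_n$ and $S=S_{A_{1,n}}\cup\{n\}$. Then $\max S=n$, and almost surely $v(S)<k$. Moreover, $|S|\ge m$ with probability $1-o(1)$, and $\boldsymbol d(S)=0$ outside $F$.

**All schemes, coherent procedures, $L=\log(N^2/k)$.** Take $\phi^n_J=\tau^n_J$ for $n\in\mathcal N$, and $\phi_J^n=0$ otherwise. Apply (H) to all $B|\mathcal N|\ge e^{(1-o(1))L}$ sets $A_{j,n}$. Let $A=A_{j,n}$ be the resulting set.

Obtain $\mathbb Q$ from $\mathbb Q_A$ by making $P_i$ uniform on $[0,N^{-2}]$ for every $i\le n$ after block $j$. Take $S=S_A\cup\{n\}$, so that $|S|\ge m$ with probability $1-o(1)$.

Because $\boldsymbol d$ is online, the event $\{\boldsymbol d(S_A)=0\}$ is determined by the first $j$ blocks. It has the same probability under $\mathbb Q$ as under $\mathbb Q_A$, which is at least $1-\beta-o(1)$. On this event, coherence gives
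$$\boldsymbol d(S)\le\boldsymbol d(S_A)+1=1.$$

Now let $J\subseteq[n]$ satisfy $|J\cap S|\ge k$. If $J$ contains an index after block $j$, the second term of $\tau^n_J$ equals one. Otherwise, $j(J)=j$ and $|J\cap S_A|\ge k$, so the first term equals one. Both statements hold $\mathbb Q$-almost surely, and (2) gives $v(S)=v_n(S)<k$.

**Anytime-valid schemes, coherent procedures, $L=\log(N/k)$.** Take $\phi^N_J=\tau^N_J$, and $\phi^n_J=0$ for $n\ne N$. This scheme is anytime-valid because it can reject at only one horizon. Apply (H) to the $B$ sets $A_{j,N}$, and repeat the preceding argument with $n=N$.

This covers all seven entries of Table 1. ∎
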